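\documentclass[10pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate,1]{label={\rm(\roman*)}}

\newcommand{\RR}{\mathbb R}
\newcommand{\RX}{\left]-\infty,+\infty\right]}
\newcommand{\GF}{\Gamma_0(\RR^n)}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\argmin}{\operatorname{argmin}}
\newcommand{\bl}{\overline{\lambda}}
\newcommand{\PA}{\mathcal P}
\newcommand{\env}[1]{\overleftarrow{\operatorname{env}}^{\phi}_{#1}}
\newcommand{\prox}{\overleftarrow{\operatorname{prox}}^{\phi}_{\lambda}}
\newcommand{\hul}{\overleftarrow{\operatorname{hul}}^{\phi}_{\lambda}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
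\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{\sffamily An elementary proof of the\\ Bregman proximal average theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We give a short proof of the theorem of Wang and Bauschke on the Bregman proximal average of two prox-bounded functions. The proof studies a single set, a weighted Minkowski sum of two convexified epigraphs. A compactness argument shows that this set is closed. One algebraic identity then identifies the average and gives both its envelope and its proximal mapping. No subdifferential calculus is used, and the Legendre function need not be twice differentiable.
\end{abstract}

{\small
\noindent\textbf{2020 Mathematics Subject Classification:} Primary 49J53; Secondary 52A41, 90C26.

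\noindent\textbf{Keywords:} Bregman envelope, Bregman proximal average, Bregman proximal mapping, convex hull, epigraph, Minkowski sum.
}

\section{Introduction}

The proximal average goes back to Moreau \cite{moreau} and to Bauschke, Matou\v{s}kov\'a and Reich \cite{bmr}; see \cite{bglw} for the convex theory and \cite{cwp} for prox-bounded functions. Wang and Bauschke \cite{wb} carried the construction over to Bregman distances. Their main result, \cite[Theorem~3.3]{wb}, lists eight properties of the Bregman proximal average. In particular, its envelope is the average of the individual envelopes, and its proximal mapping is the average of the convexified individual proximal mappings.

Their proof computes the average from the theorem on the conjugate of a sum \cite[Theorem~16.4]{rock} and the closedness of convex hulls of $1$-coercive functions \cite[Lemma~3.3]{bhu}. To reach the proximal mapping, it differentiates the envelope identity by means of the Clarke sum rule and a formula of Kan and Song \cite[Theorem~3.1]{ks}, and then cancels the Hessian of the Legendre function. Z.~Wang and Themelis \cite[Lemma~2.17]{wt} have since derived a Hessian-free form of that formula from the theory of lower-$C^1$ functions. Substituting it removes the Hessian, but leaves the other ingredients in place.

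In this paper we prove all eight properties without differentiating an envelope or a conjugate. We start from a Minkowski sum of convexified epigraphs. For the Euclidean distance, this set appears in Chen, Wang and Planiden \cite[Theorem~5.1(c)]{cwp}, as a consequence of their infimal convolution formula. Our contribution is to reverse the order. The classical proof that one convexified epigraph is closed works just as well for the whole sum. After that, the conjugate-of-a-sum theorem, the subdifferential formula and the sum rule are all replaced by the identity \eqref{e:key} below.

\textbf{Outline of the paper.} The rest of this section fixes the setting. Section~\ref{s:aux} contains a coercivity lemma and two results on sums of epigraphs. The theorem is stated and proved in Section~\ref{s:main}. Section~\ref{s:needed} illustrates the assumptions on the Legendre function.

\textbf{Notation and standing assumptions.} We follow \cite{rock,wb}. The class $\GF$ consists of the proper lower semicontinuous convex functions on $\RR^n$. A function $g\colon\RR^n\to\RX$ has domain $\dom g$, epigraph $\epi g\subseteq\RR^n\times\RR$, conjugate $g^*(v)=\sup(\scal{v}{\cdot}-g)$, and convex hull
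\[
(\conv g)(x)=\inf\{r\mid (x,r)\in\conv\epi g\}.
\]
It is \emph{$1$-coercive} if $g(x)/\|x\|\to+\infty$ as $\|x\|\to+\infty$. We put $t\star g=t\,g(\cdot/t)$ for $t>0$ and $0\star g=\iota_{\{0\}}$, where $\iota_C$ is the indicator function of $C$. The infimal convolution $(g_1\,\Box\,g_2)(x)=\inf_u\big(g_1(u)+g_2(x-u)\big)$ is \emph{exact} if the infimum is always attained. We agree that $(+\infty)-(+\infty)=+\infty$ and $0\cdot(+\infty)=0$. Throughout, we assume:
\begin{itemize}
\item[\bfseries A1] $\phi\in\GF$ is a Legendre function \cite[Section~26]{rock}, and $U:=\inte\dom\phi$.
\item[\bfseries A2] $\phi$ is $1$-coercive.
\end{itemize}
For $y\in U$, let $T_y:=\phi(y)+\scal{\nabla\phi(y)}{\cdot-y}$ be the affine function tangent to $\phi$ at $y$. The \emph{Bregman distance} is given by
\begin{equation}\label{e:D}
D_\phi(\cdot,y):=\phi-T_y\quad\text{if }y\in U,
\qquad D_\phi(\cdot,y):\equiv+\infty\quad\text{if }y\notin U.
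\end{equation}

\begin{definition}\label{d:main}
Let $f\colon\RR^n\to\RX$ and $\lambda>0$.
\begin{enumerate}
\item The \emph{Bregman envelope} and \emph{Bregman proximal mapping} of $f$ are
\begin{align*}
\env{\lambda}f(y)&:=\inf\big(f+\tfrac1\lambda D_\phi(\cdot,y)\big)&&(y\in\RR^n),\\
\prox f(y)&:=\argmin\big(f+\tfrac1\lambda D_\phi(\cdot,y)\big)&&(y\in U),
\end{align*}
the minimization being over all of $\RR^n$.
\item\label{d:pb} $f$ is \emph{prox-bounded} if $\env{\mu}f(y)>-\infty$ for some $\mu>0$ and some $y\in U$. Its \emph{threshold} $\lambda_f$ is the supremum of these $\mu$.
\item\label{d:hul} The \emph{proximal hull} $\hul f$ is, on $\dom\phi$, the supremum of the minorants of $f$ of the form $c-\frac1\lambda D_\phi(\cdot,w)$ with $c\in\RR$ and $w\in U$. It is $+\infty$ outside $\dom\phi$.
\end{enumerate}
\end{definition}

\begin{remark}
These are the notions of \cite{wb}, with two conventions made explicit. In \ref{d:pb}, the point $y$ has to lie in $U$, since every envelope is $+\infty$ elsewhere; compare \cite[Definition~2.11]{wt}. In \ref{d:hul}, the value outside $\dom\phi$ is the one adopted in \cite[Proposition~2.14(ii)]{wb}.
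\end{remark}

\section{Auxiliary results on coercivity and epigraphs}\label{s:aux}

By the Weierstrass theorem, a proper lower semicontinuous $1$-coercive function attains a finite minimum, and it still does after an affine function is subtracted. In particular, $\dom\phi^*=\RR^n$. The only other results that we use without proof are the following.

\begin{fact}\label{f:basic}
{\rm\cite[Theorems~17.1, 12.2 and 26.5]{rock}}
\begin{enumerate}
\item\label{f:car} If $S\subseteq\RR^d$, then each point of $\conv S$ is a convex combination of $d+1$ points of $S$, not necessarily distinct.
\item\label{f:fm} If $h\in\GF$, then $h^{**}=h$.
\item\label{f:onto} The gradient of the Legendre function $\phi$ maps $U$ onto $\inte\dom\phi^*$, which here is $\RR^n$.
\end{enumerate}
\end{fact}

\subsection{Coercivity below the threshold}

The first result is \cite[Proposition~2.4(i)]{wb}. We include a proof.

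\begin{lemma}\label{l:coer}
Let $f\colon\RR^n\to\RX$ be lower semicontinuous and prox-bounded, with $\dom f\cap\dom\phi\neq\varnothing$, and let $0<\mu<\lambda_f$. Then $f+\frac1\mu\phi$ is proper, lower semicontinuous and $1$-coercive, hence bounded below.
\end{lemma}

\begin{proof}
Only coercivity needs an argument. Choose $\nu>\mu$, $y\in U$ and $c\in\RR$ with $f+\frac1\nu(\phi-T_y)\geq c$. Then
$f+\frac1\mu\phi\geq c+\frac1\nu T_y+\big(\frac1\mu-\frac1\nu\big)\phi$,
and the right side is $1$-coercive by \textbf{A2}.
\end{proof}

\subsection{Weighted sums of convexified epigraphs}\label{s:K}

In this subsection, $g_1,g_2\colon\RR^n\to\RX$ are proper, lower semicontinuous and $1$-coercive, and $\alpha_1,\alpha_2\geq0$ satisfy $\alpha_1+\alpha_2=1$. Set
\begin{equation}\label{e:K}
K:=\alpha_1\conv\epi g_1+\alpha_2\conv\epi g_2 .
\end{equation}
By Fact~\ref{f:basic}\ref{f:car}, $K$ consists exactly of the points
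\begin{equation}\label{e:rep}
(x,r)=\sum_{i=1}^{2}\sum_{j=1}^{n+2}t_{ij}(x_{ij},r_{ij}),
\quad t_{ij}\geq0,\quad\sum_jt_{ij}=\alpha_i,\quad(x_{ij},r_{ij})\in\epi g_i .
\end{equation}

For a single function the next result is classical; see \cite[Lemma~3.3]{bhu} and \cite[Corollary~3.47]{rw}, and \cite{val} for related earlier work. We apply the usual Carath\'eodory argument to both summands at once.

\begin{proposition}\label{p:closed}
The set $K$ is the epigraph of a function $h\in\GF$.
\end{proposition}

\begin{proof}
Adding a constant to $g_1$ and $g_2$ translates $K$ vertically, so we may assume $g_1,g_2\geq0$. Put $V:=\{0\}\times\left[0,+\infty\right[$. Then $K$ is a nonempty convex subset of $\RR^n\times\left[0,+\infty\right[$ with $K+V=K$, and it remains to show that $K$ is closed. By $1$-coercivity, for each $\varepsilon>0$ there is $R_\varepsilon\geq0$ such that
\begin{equation}\label{e:growth}
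(\forall(x,r)\in\epi g_1\cup\epi g_2)\quad\|x\|\leq R_\varepsilon+\varepsilon r .
\end{equation}

Let $z^k\in K$ converge to $z$, and write each $z^k$ as in \eqref{e:rep}. The numbers $t^k_{ij}$ lie in $[0,1]$, and the numbers $t^k_{ij}r^k_{ij}$ are nonnegative with bounded sum. Passing to a subsequence, we may assume that $t^k_{ij}\to t_{ij}$ and $t^k_{ij}r^k_{ij}\to\rho_{ij}\geq0$ for all $i,j$. Consider the finitely many pairs $(i,j)$ in turn.
\begin{itemize}
\item If $t_{ij}>0$, then $r^k_{ij}$ converges, so $x^k_{ij}$ is bounded by \eqref{e:growth}. Along a further subsequence, $(x^k_{ij},r^k_{ij})$ tends to a point of the closed set $\epi g_i$.
\item If $t_{ij}=0$, then \eqref{e:growth} gives $\limsup_k\|t^k_{ij}x^k_{ij}\|\leq\varepsilon\rho_{ij}$ for every $\varepsilon>0$. Hence $t^k_{ij}(x^k_{ij},r^k_{ij})\to(0,\rho_{ij})\in V$.
\end{itemize}
In both cases $t^k_{ij}(x^k_{ij},r^k_{ij})$ tends to a point of $t_{ij}\epi g_i+V$. Since $\sum_jt_{ij}=\alpha_i$, adding these limits gives $z\in K+V=K$.
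\end{proof}

The second result is an epigraphical form of a familiar property of convex bodies: support functions and exposed faces add under Minkowski sums \cite[Section~1.7]{schneider}.

\begin{proposition}\label{p:min}
Let $h$ be as in Proposition~\ref{p:closed}, and let $a\colon\RR^n\to\RR$ be affine. Then:
\begin{enumerate}
\item\label{m:val} $\min(h-a)=\alpha_1\min(g_1-a)+\alpha_2\min(g_2-a)$.
\item\label{m:arg} $\argmin(h-a)=\alpha_1\conv\argmin(g_1-a)+\alpha_2\conv\argmin(g_2-a)$.
\item\label{m:conj} $h=(\alpha_1g_1^*+\alpha_2g_2^*)^*$.
\end{enumerate}
\end{proposition}

\begin{proof}
\ref{m:val}\&\ref{m:arg}: Put $m_i:=\min(g_i-a)\in\RR$, $M_i:=\argmin(g_i-a)\neq\varnothing$, and $m:=\alpha_1m_1+\alpha_2m_2$. For a point $(x,r)$ of $\epi h=K$, written as in \eqref{e:rep},
\begin{equation}\label{e:key}
r-a(x)-m=\sum_{i,j}t_{ij}\big(r_{ij}-a(x_{ij})-m_i\big).
\end{equation}
Every summand is nonnegative, so $h-a\geq m$. Moreover, $h(x)-a(x)=m$ if and only if $x$ has a representation \eqref{e:rep} for which every summand in \eqref{e:key} vanishes, that is, for which
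\[
x_{ij}\in M_i\ \text{ and }\ r_{ij}=g_i(x_{ij})\quad\text{whenever }t_{ij}>0 .
\]
By Fact~\ref{f:basic}\ref{f:car}, these points $x$ form exactly the set $\alpha_1\conv M_1+\alpha_2\conv M_2$, which is nonempty.

\ref{m:conj}: Taking $a=\scal{v}{\cdot}$ in \ref{m:val} gives $h^*=\alpha_1g_1^*+\alpha_2g_2^*$. Now use Fact~\ref{f:basic}\ref{f:fm}.
\end{proof}

\section{The Bregman proximal average theorem}\label{s:main}

From now on, we also assume:
\begin{itemize}
\item[\bfseries A3] $f_1,f_2\colon\RR^n\to\RX$ are proper, lower semicontinuous and prox-bounded, and $\bl:=\min\{\lambda_{f_1},\lambda_{f_2}\}$.
\item[\bfseries A4] Each $\dom f_i$ meets $\dom\phi$, $0\leq\alpha\leq1$, and $0<\lambda<\bl$.
\end{itemize}
The \emph{Bregman proximal average} of \cite{wb} is
\begin{equation}\label{e:P}
\PA=\PA^\phi_\lambda(f_1,f_2,\alpha):=
\Big[\alpha\big(f_1+\tfrac1\lambda\phi\big)^*+(1-\alpha)\big(f_2+\tfrac1\lambda\phi\big)^*\Big]^*-\tfrac1\lambda\phi .
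\end{equation}
One assertion below uses a further condition:
\begin{itemize}
\item[\bfseries A5$'$] The set $\dom\phi$ is closed, and the restriction of $\phi$ to it is continuous.
\end{itemize}
Assumption \textbf{A5} of \cite{wb} consists of \textbf{A5$'$} and the requirement that $\phi$ be $C^2$ on $U$ with positive definite Hessian. The following statement therefore contains \cite[Theorem~3.3]{wb}, item for item.

\begin{theorem}[Bregman proximal average]\label{t:main}
Under \textbf{A1--A4}, the function $\PA$ has the following properties:
\begin{enumerate}
\item\label{t:inf}
$\PA=\big[\alpha\star\conv(f_1+\frac1\lambda\phi)\big]\,\Box\,
\big[(1-\alpha)\star\conv(f_2+\frac1\lambda\phi)\big]-\frac1\lambda\phi$,
and the infimal convolution is exact.
\item\label{t:dom}
$\dom\PA=\alpha\conv(\dom f_1\cap\dom\phi)+(1-\alpha)\conv(\dom f_2\cap\dom\phi)\subseteq\dom\phi$.
\item\label{t:lsc}
$\PA$ is proper. If \textbf{A5$'$} holds, then $\PA$ is lower semicontinuous on $\RR^n$.
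\item\label{t:cvx}
$\lambda\PA+\phi\in\GF$.
\item\label{t:pb}
$\PA$ is prox-bounded, and $\lambda_{\PA}\geq\bl$.
\item\label{t:env}
$\env{\lambda}\PA=\alpha\,\env{\lambda}f_1+(1-\alpha)\,\env{\lambda}f_2$.
\item\label{t:prox}
$(\forall y\in U)\ \ \prox\PA(y)=\alpha\conv\big(\prox f_1(y)\big)+(1-\alpha)\conv\big(\prox f_2(y)\big)$.
\item\label{t:hul}
$\PA=\hul f_2$ if $\alpha=0$; \ $\PA=\hul f_1$ if $\alpha=1$; \ and $\PA=\hul f$ if $f_1=f_2=f$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{l:coer}, Section~\ref{s:K} applies to $g_i:=f_i+\frac1\lambda\phi$ with $\alpha_1:=\alpha$ and $\alpha_2:=1-\alpha$. Let $K=\epi h$ be as there. Proposition~\ref{p:min}\ref{m:conj} turns \eqref{e:P} into $\PA=h-\frac1\lambda\phi$. Projecting \eqref{e:K} onto $\RR^n$ gives
\begin{equation}\label{e:dom}
\dom h=\alpha_1\conv\dom g_1+\alpha_2\conv\dom g_2\subseteq\dom\phi,
\end{equation}
because $\dom g_i=\dom f_i\cap\dom\phi$ and $\dom\phi$ is convex. Thus $\PA$ is finite on $\dom h$ and $+\infty$ elsewhere, and
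\begin{equation}\label{e:Ph}
\PA+\tfrac1\lambda\phi=h\quad\text{on }\RR^n .
\end{equation}

\ref{t:inf}: Put $K_i:=\alpha_i\conv\epi g_i$ and $h_i:=\alpha_i\star\conv g_i$. By definition, $h_i(u)=\inf\{r\mid(u,r)\in K_i\}>-\infty$, also when $\alpha_i=0$. Since $K_1+K_2=\epi h$, we have $h(x)\leq h_1(u)+h_2(x-u)$ for all $x,u$. If $h(x)=+\infty$, every $u$ gives equality. Otherwise $(x,h(x))=(u,r)+(x-u,s)$ with $(u,r)\in K_1$ and $(x-u,s)\in K_2$, and this $u$ gives equality.

\ref{t:dom}: This is \eqref{e:dom}.

\ref{t:lsc}: $\PA$ is proper because $\dom h\neq\varnothing$. Under \textbf{A5$'$}, the function $\PA=h-\frac1\lambda\phi$ is lower semicontinuous relative to the closed set $\dom\phi$ and is $+\infty$ outside it. Hence its lower level sets are closed.

\ref{t:cvx}: By \eqref{e:Ph}, $\lambda\PA+\phi=\lambda h\in\GF$.

\ref{t:pb}: Let $\lambda<\mu<\bl$. Lemma~\ref{l:coer} gives $c\in\RR$ with $f_i+\frac1\mu\phi\geq c$ for $i=1,2$. As in \cite{wb}, consider the convex minorant $\psi:=c+(\frac1\lambda-\frac1\mu)\phi$ of $g_1$ and $g_2$. The convex set $\epi\psi$ contains $\epi g_1$ and $\epi g_2$, so it contains $K$. Thus $h\geq\psi$, and \eqref{e:Ph} yields $\PA+\frac1\mu\phi\geq c$. By Fact~\ref{f:basic}\ref{f:onto} there is $y\in U$ with $\nabla\phi(y)=0$, and then $\env{\mu}\PA(y)\geq c-\frac1\mu\phi(y)$. Hence $\lambda_{\PA}\geq\mu$. Let $\mu\uparrow\bl$.

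\ref{t:env}\&\ref{t:prox}: Let $y\in U$ and $a:=\frac1\lambda T_y$. By \eqref{e:D} and \eqref{e:Ph},
\[
\PA+\tfrac1\lambda D_\phi(\cdot,y)=h-a
\qquad\text{and}\qquad
f_i+\tfrac1\lambda D_\phi(\cdot,y)=g_i-a .
\]
So the two assertions at $y$ are Proposition~\ref{p:min}\ref{m:val}\&\ref{m:arg}. Outside $U$, both sides of \ref{t:env} equal $+\infty$.

\ref{t:hul}: In each case, let $f$ be the function whose hull is taken, and put $g:=f+\frac1\lambda\phi$. Then \eqref{e:P} reads $\PA=g^{**}-\frac1\lambda\phi$. For $c\in\RR$ and $w\in U$,
\[
c-\tfrac1\lambda D_\phi(\cdot,w)\leq f
\quad\Longleftrightarrow\quad
c+\tfrac1\lambda T_w\leq g .
\]
By Fact~\ref{f:basic}\ref{f:onto}, every affine function has the form $c+\frac1\lambda T_w$. By the definition of the conjugate, the supremum of the affine minorants of $g$ is $g^{**}$. Hence $\hul f=g^{**}-\frac1\lambda\phi=\PA$ on $\dom\phi$. Elsewhere both functions equal $+\infty$.
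\end{proof}

\section{What is required of the Legendre function?}\label{s:needed}

Theorem~\ref{t:main} applies in full to $\phi=\|\cdot\|^p$ for every $p>1$, whereas \textbf{A5} of \cite{wb} admits only $p=2$. This gain could also be obtained from \cite[Lemma~2.17]{wt}; here it needs no extra argument. The first example shows the construction at a point where the Hessian vanishes.

\begin{example}
On $\RR$, take $\phi=|\cdot|^3$, $\lambda=1$, $f_1=\iota_{\{-1,1\}}$ and $f_2=\iota_{\{0\}}$. Then $K=[-\alpha,\alpha]\times\left[\alpha,+\infty\right[$, so $\PA=\alpha-|\cdot|^3+\iota_{[-\alpha,\alpha]}$. At $y=0$, where $\phi''(0)=0$, we find
\[
\prox f_1(0)=\{-1,1\},\qquad\prox f_2(0)=\{0\},\qquad\prox\PA(0)=[-\alpha,\alpha],
\]
in agreement with Theorem~\ref{t:main}\ref{t:prox}.
\end{example}

The second example shows that \textbf{A5$'$} cannot simply be omitted from Theorem~\ref{t:main}\ref{t:lsc}.

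\begin{example}
If $f_1=f_2\equiv0$, then $h=\frac1\lambda\phi$ and $\PA=\iota_{\dom\phi}$. This function is lower semicontinuous only when $\dom\phi$ is closed. That fails for $\phi(x)=x^2/2-\ln x$ with domain $\left]0,+\infty\right[$, which satisfies \textbf{A1} and \textbf{A2}.
\end{example}

\end{document}
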